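# How Much Can a Perturbation Accelerate GMRES? Converse Pseudospectral Bounds for Normal Matrices, and Their Range of Validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sifuentes, Embree, and Morgan bound the delay in GMRES convergence when $A$ is replaced by $A+E$ with $\|E\|\le\varepsilon$. We study how far such bounds can be reversed. For normal $A$ and arbitrary $E$, every polynomial $p$ of degree $k\ge1$ satisfies $|p|\le 27\|p(A+E)\|$ on the $\varepsilon$-pseudospectrum of $A$, outside fewer than $2k$ disks of radius $301\varepsilon$. For normal $A$ with $\|A\|\le1$, small $\varepsilon$, and tolerances below a small multiple of $\varepsilon$, the best ideal GMRES iteration count over all perturbations is matched, up to a constant factor, by moving the eigenvalues a distance $O(\varepsilon)$. For each $\varepsilon\le1/4$ we construct a matrix of condition number at most 2 such that, under every perturbation, some right-hand side has relative residual at least $1-(110\varepsilon)^2k$ at step $k$. This range of $k$ is optimal up to a logarithm: every $A$ with $\|A\|\le 1$ and $\varepsilon<1/\|A^{-1}\|$ has a complex perturbation for which GMRES terminates within $O(\varepsilon^{-2}\log(2/\varepsilon))$ steps, for all right-hand sides and in any dimension.

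**Key words.** GMRES, perturbation theory, pseudospectra, lower bounds, minimal polynomial

**AMS subject classifications.** 65F10, 47A10, 47A55, 31A05

## 1. Introduction

The GMRES algorithm [17] is often analyzed for one matrix and then run on a nearby one, as happens when a preconditioner is applied inexactly. Let $r_k$ and $\rho_k$ be the residuals at step k for $Ax=b$ and $(A+E)x=b$, starting from zero, with $\|E\|\le\varepsilon$. Sifuentes, Embree, and Morgan bound the lag $\|\rho_k\|-\|r_k\|$ and prove that, for $\delta>\varepsilon$,

$$
\frac{\|\rho_k\|}{\|b\|}\le\frac{L_\delta}{2\pi(\delta-\varepsilon)}\ \min_{p\in\mathcal P_k,\ p(0)=1}\ \sup_{z\in\sigma_\delta(A)}|p(z)|, \tag{1.1}
$$

where $L_\delta$ is the length of the boundary of the pseudospectrum $\sigma_\delta(A)$ [18, Thms. 2.1 and 2.3]. They note that a perturbation may also speed up convergence, and suggest exchanging $A$ and $A+E$ in that case. The exchanged lag bound, however, involves the unknown residual polynomial of the perturbed problem.

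Does (1.1) have a converse that holds for *every* perturbation, and for how many iterations? For normal $A$ we prove that it does, once $O(k)$ disks of radius $O(\varepsilon)$ are deleted from the pseudospectrum (Theorem 2.3). No deletion is needed on a set that the pseudospectrum surrounds thickly enough (Theorem 2.5). For small tolerances, the best acceleration can be achieved, up to constants, by moving eigenvalues (Theorem 2.6). These results concern the ideal GMRES quantity [11],

$$
\psi_k(B)=\min_{p\in\mathcal P_k,\ p(0)=1}\|p(B)\|,
$$

which can far exceed every actual residual [19]. In section 3 we therefore construct an example in which GMRES itself stagnates for order $\varepsilon^{-2}$ steps under every perturbation. Section 4 shows that no matrix of norm one, normal or not, admits a positive lower bound of this kind beyond order $\varepsilon^{-2}\log(2/\varepsilon)$ steps.

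Other perturbation results, such as Blechta's [7], give upper bounds. Lower bounds that limit the density of polynomial roots appear in Beckermann and Kuijlaars's analysis of conjugate gradients [4], for a fixed Hermitian matrix. Dereziński et al. [10] study perturbations that depend on the right-hand side, whereas the one in section 4 serves all right-hand sides at once. That section is closer to approximate diagonalization. Banks et al. [3] obtain an eigenvector condition number $O(n^{3/2}/\varepsilon)$, from which rounding the eigenvalues gives a degree bound that depends on the dimension $n$. The existence of dimension-free approximations was raised in operator theory [9, 14]. Our concern is the rate in $\varepsilon$, which we determine up to a logarithm.

Throughout, matrices are complex, $\|\cdot\|$ is the 2-norm, $\|\cdot\|_F$ is the Frobenius norm, and $s_1\ge s_2\ge\cdots$ are singular values. We write $\mathcal P_k$ for the polynomials of degree at most $k$ and $D(c,r)$ for an open disk. We use standard potential theory from [15] and have not optimized constants.

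## 2. Lower bounds for perturbed normal matrices

In this section $A$ is normal, $\|E\|\le\varepsilon$, $B=A+E$, and $p\in\mathcal P_k$ with $k\ge1$. The closure of $\sigma_\varepsilon(A)$ is

$$
\Sigma_\varepsilon=\{z:\operatorname{dist}(z,\sigma(A))\le\varepsilon\}.
$$

One might try to bound $\|p(B)\|$ by the values of $p$ on $\sigma(B)$. But a normal matrix of norm one can be arbitrarily close to a nilpotent matrix [12, Chap. 2], so $\sigma(B)$ may miss most of $\sigma(A)$. Nor need $p(B)-p(A)$ be small once $k\varepsilon$ is of order one, as $p(z)=z^k$, $A=I$, $E=\varepsilon I$ shows. We work instead with a divided difference of $p$.

### 2.1. A subharmonic majorant

Suppose every eigenvalue of $A$ has multiplicity at least $m$, and define the norm

$$
\|X\|_{(m)}=\Big(\frac1m\sum_{i\le m}s_i(X)^2\Big)^{1/2}=\max_{Y\in\mathbb C^{n\times m},\ Y^*Y=I}\frac{\|XY\|_F}{\sqrt m}.
$$

The choice $m=1$ imposes no restriction and gives the 2-norm; larger $m$ is needed only in section 3. Note that $\|I\|_{(m)}=1$ and $\|WX\|_{(m)}\le\|W\|\|X\|_{(m)}$. If $W$ has $m$ rows, then $\|WX\|_F\le\sqrt m\,\|W\|\|X\|_{(m)}$.

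Let $q$ be the matrix polynomial of degree less than $k$ defined by

$$
(zI-B)\,q(z)=p(z)I-p(B). \tag{2.1}
$$

Fix $\tau>0$ with $\tau\ge\|p(B)\|_{(m)}$, and set

$$
G(z)=\max\{\tau,\ |p(z)|,\ \varepsilon\|q(z)\|_{(m)}\},\qquad u=\log G .
$$

By duality, $G$ is a supremum of moduli of scalar polynomials in $\mathcal P_k$. Thus $u$ is continuous and subharmonic, and its Riesz measure $\nu=\Delta u/2\pi$ has total mass at most $k$.

The next lemma says that $u$ is far from harmonic wherever $G$ is large on $\Sigma_\varepsilon$. Its second step is a quantitative form of Bishop's property $(\beta)$ for normal operators [6].

**Lemma 2.1.** *Let $z\in\Sigma_\varepsilon$ satisfy $G(z)\ge2\tau$. If $h$ is harmonic and $u\le h$ on $D(z,R)$, then*

$$
h(z)-u(z)\ge\log\frac{R}{12\varepsilon}.
$$

*Proof.* Let the columns of $Y$ be $m$ orthonormal eigenvectors of $A$ for an eigenvalue within $\varepsilon$ of $z$. Normality gives $\|Y^*(zI-B)\|\le2\varepsilon$. Multiplying (2.1) by $Y^*$ and taking Frobenius norms yields $|p(z)|\le\tau+2\varepsilon\|q(z)\|_{(m)}$. Since $\tau\le G(z)/2$,

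$$
G(z)\le4\varepsilon\|q(z)\|_{(m)}. \tag{2.2}
$$

For the second step, let $f$ be a scalar analytic function on $D(z,R)$, let $\lambda\in\mathbb C$, and let $R'<R$. On the circle $|\zeta-z|=R'$, the mean of $\log|\zeta-\lambda|$ is at least $\log R'$, and the mean of $\log|f|$ is at least $\log|f(z)|$. By the arithmetic-geometric mean inequality, the mean of $|(\zeta-\lambda)f(\zeta)|^2$ is at least $R'^2|f(z)|^2$.

Now let $V$ be an analytic matrix function on the disk. Apply the scalar inequality to the entries of $V(\zeta)Y'$ in an orthonormal eigenbasis of $A$, where $Y'$ attains $\|V(z)\|_{(m)}$. Summing and letting $R'\uparrow R$ gives

$$
R\,\|V(z)\|_{(m)}\le\sup_{\zeta\in D(z,R)}\|(\zeta I-A)V(\zeta)\|_{(m)}. \tag{2.3}
$$

By (2.1), $(\zeta I-A)q(\zeta)=p(\zeta)I-p(B)+Eq(\zeta)$, which has norm at most $3G(\zeta)$. Take $V=qe^{-g}$, where $g$ is analytic with real part $h$. The right side of (2.3) is then at most 3. Hence $\|q(z)\|_{(m)}\le3e^{h(z)}/R$, and (2.2) completes the proof. ∎

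Call $\lambda\in\sigma(A)$ *heavy* if $\nu(D(\lambda,150\varepsilon))>1/2$, and *light* otherwise.

**Lemma 2.2.** *If $\lambda$ is light, then $G(z)\le27\tau$ for $|z-\lambda|\le\varepsilon$, and $G(z)\le e^{17}\tau$ for $|z-\lambda|\le100\varepsilon$.*

*Proof.* Let $h\ge u$ be the Poisson integral of $u$ on $D(\lambda,150\varepsilon)$. By Jensen's formula, the mean of $h-u$ on $|z-\lambda|=\varepsilon$ is

$$
\int_\varepsilon^{150\varepsilon}\nu(D(\lambda,t))\,\frac{dt}{t}\le\frac12\log150 .
$$

So some $z_1$ on this circle has $h(z_1)-u(z_1)\le\frac12\log150<\log(149/12)$. Lemma 2.1 with $R=149\varepsilon$ forces $G(z_1)<2\tau$.

The harmonic function $H=h-\log\tau$ is nonnegative, and $H(z_1)<\log(2\sqrt{150})<3.2$. Harnack's inequality gives $H(\lambda)<3.2\cdot151/149<3.25$. A second application gives $H\le3.25\cdot151/149<\log27$ on the smaller disk and $H\le5\cdot3.25<17$ on the larger one. ∎

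### 2.2. Converse bounds

There is only enough mass for $O(k)$ well-separated heavy eigenvalues. This gives our first converse to (1.1).

**Theorem 2.3.** *Let $A$ be normal, $\|E\|\le\varepsilon$, and $p\in\mathcal P_k$ with $k\ge1$. There is a union $\Omega$ of fewer than $2k$ disks of radius $301\varepsilon$ such that*

$$
|p(z)|\le27\,\|p(A+E)\|\qquad\text{for all }z\in\Sigma_\varepsilon\setminus\Omega .
$$

*Proof.* Take $m=1$ and $\tau>\|p(B)\|$. Choose a maximal set of heavy eigenvalues at mutual distances at least $300\varepsilon$. The disks of radius $150\varepsilon$ about them are disjoint, so there are fewer than $2k$. Let $\Omega$ be the union of the concentric disks of radius $301\varepsilon$.

Every point of $\Sigma_\varepsilon\setminus\Omega$ lies within $\varepsilon$ of a light eigenvalue, so $|p|\le27\tau$ there. Only finitely many sets $\Omega$ can arise, so one of them serves for a sequence $\tau\downarrow\|p(B)\|$. ∎

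At least $k$ disks are needed in general: take $E=0$ and let $p$ be the minimal polynomial of a matrix with $k$ widely separated eigenvalues. The theorem also determines how early a perturbation can make GMRES terminate.

**Corollary 2.4.** *Let $A$ be normal, and let $\mathcal N(r)$ be the least number of closed disks of radius $r$ that cover $\sigma(A)$. The least degree $d$ of the minimal polynomial of $A+E$, over all $\|E\|\le\varepsilon$, satisfies*

$$
\tfrac12\,\mathcal N(301\varepsilon)<d\le\mathcal N(\varepsilon).
$$

*In particular, $d$ is within an absolute constant factor of $\mathcal N(\varepsilon)$.*

*Proof.* For the upper bound, move each eigenvalue to the center of a covering disk. For the lower bound, apply Theorem 2.3 to a minimal polynomial $p$ of degree $d$. The open set $\sigma_\varepsilon(A)\setminus\overline\Omega$ consists of roots of $p$, so it is empty. Finally, a bounded number of disks of radius $\varepsilon$ cover one of radius $301\varepsilon$. ∎

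When the pseudospectrum is thick, the exceptional disks can be avoided. Let $K$ be a compact set of positive capacity with connected complement, and let $g_K$ be its Green function with pole at infinity. Define the collar

$$
\mathcal C_k(K)=\partial K\cup\{z\notin K:\ \operatorname{dist}(z,K)^2\le(33\varepsilon)^2\,k\,g_K(z)\}.
$$

The following proof adapts the nondegeneracy argument for the obstacle problem [8].

**Theorem 2.5.** *Let $A$ be normal, with all multiplicities at least $m$, and suppose $\mathcal C_k(K)\subset\Sigma_\varepsilon$. Then for all $\|E\|\le\varepsilon$ and $p\in\mathcal P_k$,*

$$
\max_{z\in K}|p(z)|\le2\,\|p(A+E)\|_{(m)} .
$$

*Proof.* Put $R=33\varepsilon$. The function $w(z)=u(z)-\operatorname{dist}(z,K)^2/R^2$ attains its maximum over $\mathbb C$ at some point $z_1$.

If $z_1\in K$, the maximum principle lets us take $z_1\in\partial K$. Otherwise, combine $w(z_1)\ge\max_Ku$ with the Bernstein–Walsh inequality $u(z_1)\le\max_Ku+kg_K(z_1)$. In both cases $z_1\in\mathcal C_k(K)\subset\Sigma_\varepsilon$.

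Let $z_0\in K$ be nearest to $z_1$. For $z\in D(z_1,R)$, the inequality $w(z)\le w(z_1)$ gives

$$
u(z)\le u(z_1)+\frac{|z-z_0|^2-|z_1-z_0|^2}{R^2}\le u(z_1)+\frac{2\operatorname{Re}\big[(z-z_1)\overline{(z_1-z_0)}\big]}{R^2}+1 .
$$

The last expression is harmonic and exceeds $u$ at $z_1$ by $1<\log(33/12)$. Lemma 2.1 therefore forces $G(z_1)<2\tau$. Since $\max_Ku\le w(z_1)\le u(z_1)$, we have $\max_K|p|<2\tau$. Let $\tau\downarrow\|p(B)\|_{(m)}$. ∎

For a closed disk $K$ with center $c$ and radius $r$, we have $g_K(z)=\log(|z-c|/r)\le\operatorname{dist}(z,K)/r$. Hence

$$
\mathcal C_k(K)\subset\{z:\ r\le|z-c|\le r+(33\varepsilon)^2k/r\}. \tag{2.4}
$$

### 2.3. Reduction to perturbations of the eigenvalues

Moving the eigenvalues of a normal matrix leads to a scalar approximation problem. We now show that general perturbations do essentially no better.

We use Hörmander's theorem [13, Thm. 4.4.2] in the following form. If $\varphi$ is subharmonic on $\mathbb C$ and the right side below is finite, then $\bar\partial U=F$ has a solution with

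$$
\int|U|^2e^{-2\varphi}(1+|z|^2)^{-2}\le\int|F|^2e^{-2\varphi}, \tag{2.5}
$$

both integrals being with respect to area. The way we insert poles into the weight follows Berndtsson and Ortega Cerdà [5].

**Theorem 2.6.** *There are absolute constants $c,C>0$ with the following property. Let $A$ be normal with $\|A\|\le1$, let $0<\varepsilon\le1/(200\|A^{-1}\|)$, and let $0<\tau\le c\varepsilon$. Suppose $\psi_k(A+E)\le\tau$ for some $\|E\|\le\varepsilon$. Then moving each eigenvalue of $A$ by at most $158\varepsilon$, with the eigenvectors fixed, produces a normal matrix $\widetilde A$ with $\psi_{Ck}(\widetilde A)\le\tau$.*

*Proof.* Take $m=1$ and let $p$ attain $\psi_k(B)$. Tile the plane by half-open squares of side $10\varepsilon$. For heavy $\lambda$, the disk $D(\lambda,150\varepsilon)$ meets fewer than 1000 squares, so one of them has $\nu$-mass at least $1/2000$. Move $\lambda$ to the center of that square, and leave the light eigenvalues fixed. This defines $\widetilde A$.

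Let $z_1,\dots,z_N$ be the distinct centers used. The disks $D_j=D(z_j,5\varepsilon)$ are disjoint and do not meet $D(0,\varepsilon)$. Let $\bar u(z)\ge u(z)$ be the average of $u$ over $D(z,50\varepsilon)$. Its Riesz measure has density $\nu(D(z,50\varepsilon))/(2500\pi\varepsilon^2)$, which on each $D_j$ is at least $1/(5\cdot10^6\pi\varepsilon^2)$. Define

$$
\gamma_j(z)=\log\frac{|z-z_j|}{5\varepsilon}+\frac12\Big(1-\frac{|z-z_j|^2}{25\varepsilon^2}\Big)\quad\text{on }D_j,
$$

and $\gamma_j=0$ elsewhere. Then $\gamma_j\le0$, and $\Delta\gamma_j/2\pi$ is a unit mass at $z_j$ minus the density $1/(25\pi\varepsilon^2)$ on $D_j$. Thus $\varphi=J\bar u+\sum_j\gamma_j$ is subharmonic for $J=2\cdot10^5$.

Choose a smooth cutoff $\chi$, supported in $D(0,\varepsilon)$ and equal to one on $D(0,\varepsilon/2)$, with $|\bar\partial\chi|=O(1/\varepsilon)$. Apply (2.5) to $F=p^J\bar\partial\chi/z$. On the support of $\chi$ we have $|p|^J\le e^\varphi$, so the right side of (2.5) is $O(\varepsilon^{-2})$.

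The function $f=\chi p^J-zU$ is entire. It has $f(0)=1$, because $U$ is analytic near zero. Since $e^{-2\varphi}$ is not integrable near $z_j$, we have $f(z_j)=0$. Since $\varphi\le Jk\log|z|+O(1)$ at infinity, (2.5) shows that $f\in\mathcal P_{Jk+1}$.

If $\lambda$ is light, Lemma 2.2 gives $e^\varphi\le(e^{17}\tau)^J$ on $D(\lambda,\varepsilon)$. The mean value inequality for $|U|^2$ on this disk yields

$$
|f(\lambda)|\le C'\varepsilon^{-2}(e^{17}\tau)^J
$$

with $C'$ absolute. For small enough $c$ this is at most $\tau$. Hence $\|f(\widetilde A)\|\le\tau$, and we may take $C=J+1$. ∎

## 3. Examples

First suppose that $A$ is normal, that its eigenvalues lie in the disk $|z-c|\le r$ with $|c|>r+\varepsilon$, and that $\Sigma_\varepsilon$ contains this disk. For $k\le(r/66\varepsilon)^2$, put $r'=r-2(33\varepsilon)^2k/r\ge r/2$. By (2.4), Theorem 2.5 applies to the concentric disk of radius $r'$. With the Bernstein–Walsh inequality, it gives the first of the bounds

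$$
\frac12\Big(\frac{r'}{|c|}\Big)^k\le\psi_k(A+E)\le\Big(\frac{r+\varepsilon}{|c|}\Big)^k\qquad\text{for all }\|E\|\le\varepsilon .
$$

The second comes from $p(z)=(1-z/c)^k$. So for $1\ll k\ll(r/\varepsilon)^2$, the rate per step that (1.1) predicts with $\delta$ of order $\varepsilon$ is asymptotically the true ideal GMRES rate for every perturbation.

Our second example concerns the actual residuals.

**Theorem 3.1.** *For every $0<\varepsilon\le1/4$ there is a normal matrix $A$ with $\|A\|\le1$ and $\|A^{-1}\|\le2$ that has the following property. For every $\|E\|\le\varepsilon$ and every $k\ge1$, there is a unit vector $b$ for which GMRES applied to $(A+E)x=b$ gives*

$$
\|\rho_k\|\ge1-(110\varepsilon)^2k .
$$

*Proof.* Let the eigenvalues of $A$ form a finite $\varepsilon$-net in the annulus $1/2\le|z|\le1$, each with multiplicity $M$. We will choose integers $m$ and then $M$ sufficiently large in terms of $\varepsilon$. We may assume $k\le(66\varepsilon)^{-2}$, since otherwise the claim is vacuous. Put $j=\lfloor(66\varepsilon)^{-2}/k\rfloor\ge1$.

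The matrix $B=A+E$ has singular values in $[1/4,5/4]$. Let $\Pi$ be the compact convex set of $p\in\mathcal P_k$ with $p(0)=1$ whose coefficients have absolute sum at most $5^k$.

For every $b$, the set $\Pi$ contains an optimal GMRES polynomial. Indeed, take an optimal $p$ of least degree, let $\theta$ be a root, and write $p(B)b=(I-B/\theta)v$. Minimality of the degree gives $v\ne0$, and optimality gives $1/\theta=(Bv)^*v/\|Bv\|^2$. So $|\theta|\ge1/4$ for every root, whence $p\in\Pi$.

Let $p\in\Pi$ and $X=p(B)$, so that $\|X\|\le(25/4)^k$. Apply Theorem 2.5 to $p^j$ and the disk $|z|\le1/2$. By (2.4) the collar lies in the annulus, so $\|X^j\|_{(M)}\ge1/2$. The product inequality $s_{j(m-1)+1}(X^j)\le s_m(X)^j$ then gives

$$
\frac14\le s_m(X)^{2j}+\frac{jm}{M}\Big(\frac{25}{4}\Big)^{2jk}.
$$

Choose $M$ so that the last term is at most $1/8$. Then $\|p(B)\|_{(m)}^2\ge s_m(X)^2\ge8^{-1/j}$ for all $p\in\Pi$.

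Now $\|X\|_{(m)}^2$ is the maximum of $\operatorname{tr}(WX^*X)$ over Hermitian $W$ with $0\le W\le I/m$ and $\operatorname{tr}W=1$. This trace is linear in $W$ and convex in $p$. The minimax theorem thus supplies a single such $W$ with

$$
\operatorname{tr}\big(W\,p(B)^*p(B)\big)\ge8^{-1/j}\qquad\text{for all }p\in\Pi .
$$

Write $W=\sum_iw_iv_iv_i^*$ with orthonormal $v_i$. Let $b=\sum_i\sqrt{w_i}\,\xi_iv_i$, where the $\xi_i$ are independent and uniform on the unit circle. Then $\|b\|=1$, and for every matrix $H$,

$$
\mathbb E\,|b^*Hb-\operatorname{tr}(WH)|^2=\sum_{i\ne l}w_iw_l|v_i^*Hv_l|^2\le\frac{\|H\|^2}{m}.
$$

Sum this over the matrices $H=(B^*)^\alpha B^\beta$ with $0\le\alpha,\beta\le k$. For some $b$, all of these errors are at most $(k+1)(5/4)^{2k}/\sqrt m$. For this $b$ and all $p\in\Pi$,

$$
\|p(B)b\|^2\ge8^{-1/j}-\frac{(k+1)(25/4)^{2k}}{\sqrt m}\ge16^{-1/j},
$$

provided $m$ is large. Only finitely many $k$ occur, so one choice of $m$ and $M$ serves for all of them. Finally, $1/j\le2(66\varepsilon)^2k$ gives

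$$
\|\rho_k\|\ge4^{-1/j}\ge1-\frac{\log4}{j}\ge1-(110\varepsilon)^2k. \qquad ∎
$$

The multiplicities in this construction are very large. They serve only to pass from ideal to actual GMRES. With simple eigenvalues and $n=O(\varepsilon^{-2})$, Theorem 2.5 already gives $\psi_k(A+E)\ge2^{-1/j}$.

## 4. Perturbations that force termination

Could a nonnormal matrix resist acceleration for much longer? We show that it cannot. A first perturbation controls the resolvent along a grid. A second makes the diagonal block of the Schur form belonging to each cell a scalar plus a nilpotent matrix of small index.

### 4.1. Controlling the resolvent on a grid

Divide the square $|\operatorname{Re}z|,|\operatorname{Im}z|\le2$ into $N^2$ square cells of side $r=4/N$, where $N\ge8$. The union $\Gamma$ of their boundaries has length $|\Gamma|=8(N+1)$, so $r|\Gamma|\le36$. We select the first perturbation by an extremal principle, in the spirit of the plank theorems of Bang [2] and Ball [1].

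**Lemma 4.1.** *Let $\|A\|\le1$ and $0<\eta<1$. There is a matrix $B$ with $\|B-A\|\le\eta$ and no eigenvalue on $\Gamma$ such that, for every cell $S$ and all unit vectors $x,y$,*

$$
\frac1{2\pi}\int_{\partial S}|x^*(zI-B)^{-1}y|\,|dz|\le\frac7\eta .
$$

*Proof.* Let $\mu$ be arc length on $\Gamma$, normalized to have mass one, and define

$$
\Phi(E)=2\int\log|\det(zI-A-E)|\,d\mu(z)-\frac{\|E\|_F^2}{\eta^2}.
$$

The logarithmic potential of $\mu$ is continuous and grows logarithmically. Hence $\Phi$ is continuous and attains its maximum at some $E$. Put $B=A+E$.

We first bound $s=\|E\|$, assuming $s>0$. Write $E=E_0+syx^*$ with leading singular vectors $x,y$, so that $\|E_0+wyx^*\|_F^2=\|E_0\|_F^2+|w|^2$. Set

$$
F(w)=\int\log|\det(zI-A-E_0-wyx^*)|\,d\mu(z).
$$

For fixed $z$ the determinant has the form $\alpha+\beta w$. For $0<t<s$, the subharmonic function $\log|\alpha\zeta+\beta|$ is bounded at $\zeta=1/s$ by its Poisson average over $|\zeta|=1/t$. The Poisson measure does not depend on $z$, so integration gives

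$$
F(s)-\log s\le\max_{|w|=t}F(w)-\log t .
$$

Maximality of $\Phi(E)$ now implies $(s^2-t^2)/\eta^2\le2\log(s/t)$. Dividing by $s-t$ and letting $t\uparrow s$ gives $s\le\eta$.

Next let $x,y$ be arbitrary unit vectors, and put $\phi(z)=x^*(zI-B)^{-1}y$. For $z\notin\sigma(B)$,

$$
\det(zI-B-wyx^*)=\det(zI-B)\,(1-w\phi(z)).
$$

Average the inequality $\Phi(E+wyx^*)\le\Phi(E)$ over $|w|=t$. The penalty increases on average by $t^2/\eta^2$, so Jensen's formula gives

$$
2\int\log^+(t|\phi|)\,d\mu\le t^2/\eta^2 .
$$

Taking $t=\sqrt e/\theta$ shows that $\mu\{|\phi|>\theta\}\le e/(\eta\theta)^2$ for all $\theta>0$. Since $\mu(\partial S)=4r/|\Gamma|$,

$$
\int_{\partial S}|\phi|\,|dz|\le|\Gamma|\int_0^\infty\min\Big\{\frac{4r}{|\Gamma|},\frac{e}{\eta^2\theta^2}\Big\}\,d\theta=\frac{4\sqrt{e\,r|\Gamma|}}{\eta}<\frac{14\pi}{\eta}.
$$

An eigenvalue on $\Gamma$ would give some entry of the resolvent a pole there, contradicting this integrability. ∎

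### 4.2. Nilpotent approximation of the diagonal blocks

The distance from a matrix to the nilpotent matrices is at most its spectral radius; see [20] for this bound in any $C^*$-algebra. We need control of the index of nilpotency, which we obtain from Rota's similarity [16].

**Lemma 4.2.** *Suppose $\|Q^j\|\le\kappa\,(r/\sqrt2)^j$ for all $j\ge0$. Then there is a matrix $Z$ with $\|Q-Z\|\le4r$ and $Z^\ell=0$, where $\ell=1+\lfloor\log_2(\sqrt2\,\kappa)\rfloor$.*

*Proof.* The matrix $H=\sum_{j\ge0}r^{-2j}(Q^j)^*Q^j$ satisfies $I\le H\le2\kappa^2I$ and $Q^*HQ\le r^2H$. Thus $T=H^{1/2}$ satisfies $\|TQT^{-1}\|\le r$.

For $0\le a<\ell$, let $P_a$ be the spectral projector of $T$ for the interval $[2^a,2^{a+1})$. These projectors sum to $I$, and

$$
\|P_aQP_{a'}\|=\|P_aT^{-1}(TQT^{-1})TP_{a'}\|\le2^{1+a'-a}\,r .
$$

For fixed $d=a-a'$, these blocks have mutually orthogonal domains and mutually orthogonal ranges. Their sum therefore has norm at most $2^{1-d}r$. Deleting all blocks with $d\ge0$ changes $Q$ by at most $4r$ and leaves a strictly block triangular matrix with $\ell$ block rows. ∎

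**Theorem 4.3.** *Let $A\in\mathbb C^{n\times n}$ with $\|A\|\le1$, and let $0<\varepsilon\le1$. There is a matrix $E\in\mathbb C^{n\times n}$ with $\|E\|\le\varepsilon$ such that the minimal polynomial of $A+E$ has degree at most*

$$
k_\varepsilon=(33/\varepsilon)^2\log_2(40/\varepsilon).
$$

*If $\varepsilon<1/\|A^{-1}\|$, then GMRES applied to $A+E$ terminates within $k_\varepsilon$ steps for every right-hand side.*

*Proof.* Apply Lemma 4.1 with $\eta=\varepsilon/2$ and $N=\lceil32/\varepsilon\rceil\le33/\varepsilon$. Since $\|B\|<2$, each eigenvalue of $B$ lies in the interior of a cell.

Take a Schur form of $B$ with the eigenvalues grouped by cell. Let $B_S$ be the diagonal block belonging to the cell $S$, whose center is $c_S$. The corresponding diagonal block of $(zI-B)^{-1}$ is $(zI-B_S)^{-1}$. Cauchy's formula on $\partial S$ and Lemma 4.1 give

$$
\|(B_S-c_SI)^j\|\le\frac{14}{\varepsilon}\Big(\frac r{\sqrt2}\Big)^j\qquad(j\ge0).
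$$

By Lemma 4.2, a change of norm at most $4r\le\varepsilon/2$ turns $B_S$ into $c_SI+Z_S$, where $Z_S^\ell=0$ and $\ell\le\log_2(40/\varepsilon)$. Together these changes form a block diagonal matrix of norm at most $\varepsilon/2$.

The resulting matrix $A+E$ is block triangular and is annihilated by $\prod_S(z-c_S)^\ell$, which has degree $N^2\ell\le k_\varepsilon$. If $\varepsilon<1/\|A^{-1}\|$, then $A+E$ is nonsingular, so its minimal polynomial can be normalized to equal one at the origin. ∎

Coefficient matrices with minimal polynomials of low degree are a motivating case in [18]. Theorem 4.3 says that every matrix of norm at most one is an $\varepsilon$-perturbation of such a matrix, with degree at most $k_\varepsilon$. Combining it with Theorem 3.1 gives the extent to which perturbation bounds can be made two-sided.

**Corollary 4.4.** *Fix $0<\varepsilon\le1/4$ and a tolerance $0\le\tau\le1/2$. Let $k^*$ be the least integer such that every matrix $A$ with $\|A\|\le1$ and $\|A^{-1}\|\le2$, of any dimension, has a perturbation $\|E\|\le\varepsilon$ with $\|\rho_{k^*}\|\le\tau\|b\|$ for all $b$. Then*

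$$
\frac1{2(110\varepsilon)^2}\le k^*\le\Big(\frac{33}{\varepsilon}\Big)^2\log_2\frac{40}{\varepsilon}.
$$

## 5. Conclusions

For normal matrices, the pseudospectral bound (1.1) has a converse for ideal GMRES that holds under every perturbation, at the cost of deleting $O(k)$ disks of radius $O(\varepsilon)$. Lower bounds valid for all perturbations can persist for order $\varepsilon^{-2}$ steps. For no matrix of norm one can they persist longer than this by more than a logarithmic factor.

We have not closed the logarithmic gap in Corollary 4.4. By Corollary 2.4 the logarithm is unnecessary for normal matrices. The perturbation in Theorem 4.3 comes from a global maximization and may be complex even when $A$ is real. Whether a real or efficiently computable perturbation achieves the same degree is a question we leave open.
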